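\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}

\numberwithin{equation}{section}

\begin{document}

\title[Robust Affine Control on Simplices]
{Robust Affine Control to a Facet of a Simplex\\ in Polynomial Time,\\ and a Dichotomy for Several Facets}
\author{Claude}
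\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the complexity of the basic step of controller synthesis on triangulations. The task is to find an affine feedback that drives an affine system, with polytopic input and disturbance sets, out of a simplex through prescribed facets. The known exact conditions are bilinear and are solved by an enumeration that is exponential in the state dimension. For rational data, we solve the problem with one exit facet in polynomial time, with the dimension part of the input and no further assumption on the system. With several exit facets, we solve it in polynomial time when the dimension of the disturbance set is bounded, together with either the number of exit facets or a rank defect that we call the deficiency. The deficiency equals one for stabilizable systems whose sets of admissible inputs at the vertices have nonempty interior. Under any other combination of bounds on these three parameters, the problem is NP-complete. In particular, it is NP-complete for two exit facets and a box of disturbances. We apply these results to the synthesis algorithm of Girard and Martin for nonlinear systems.
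\end{abstract}

\maketitle

\section{Introduction}

A well established way of controlling a constrained system is to triangulate its state space and to steer the state from simplex to simplex with affine feedbacks. It has been applied to piecewise affine hybrid systems~\cite{HCS} and to temporal logic specifications~\cite{KB}. Girard and Martin~\cite{GM} extended it to nonlinear systems through hybridization, which replaces the nonlinearity in each simplex by a bounded disturbance. The method rests on one local question: is there an affine feedback that makes all trajectories leave a given simplex through given facets?

If the velocity is required to point outward on the whole exit facet, the answer is given by linear inequalities~\cite{HS}, but this requirement is restrictive. Necessary and sufficient conditions were found in 2006 by Habets, Collins and van Schuppen~\cite{HCS} and by Roszak and Broucke~\cite{RB}, and were extended to disturbances in~\cite{GM}. They are bilinear. The procedure of~\cite{GM} tries all combinations of vertices of $n+1$ polytopes, where $n$ is the state dimension, and there can be $2^{n+1}$ combinations even with a single input. Later work gave geometric criteria when the possible equilibria form a face of the simplex~\cite{B,BG}, results for single-input systems~\cite{SB}, and obstructions to solvability~\cite{MOB,OB}. Recent applications still use sufficient conditions~\cite{ZO}. To our knowledge, no polynomial-time algorithm was known for the general problem, even with one exit facet and no disturbance.

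In this paper, we give such an algorithm and determine how far it extends. The data are rational and the dimension is part of the input. Let $k$ be the number of exit facets, $q$ the dimension of the disturbance polytope, and $\delta\ge 1$ the deficiency defined in section~\ref{sec:problem}. We prove the following.
\begin{itemize}
\item If $k=1$, the problem can be solved in polynomial time (Theorem~\ref{th:few}). This includes the classical reach control problem by affine feedback.
\item If $q$ is bounded, and so is $k$ or $\delta$, it can be solved in polynomial time (Theorems~\ref{th:many} and~\ref{th:few}). For instance, when $q$ is bounded, arbitrary sets of exit facets are tractable for stabilizable systems, provided that the number of inputs is bounded or that the sets of admissible inputs at the vertices have nonempty interior.
\item Under any other combination of bounds on $k$, $q$ and $\delta$, it is NP-complete (Theorem~\ref{th:dichotomy}). This already happens for $k=2$, $\delta=1$ and a box of disturbances.
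\end{itemize}
The algorithms are exact, and they return a controller whenever there is one.

Several of our tools come from other areas. The closest earlier result is that of Klee, Von Hohenbalken and Lewis~\cite{KHL}, who showed how to recognize systems of $d+1$ polyhedral cones in $\R^d$ all of whose selections surround the origin. Section~\ref{sec:selection} treats any bounded deficiency, allows degenerate families and constructs the selection. Its reduction step imitates the use of autarkies and deficiency in satisfiability~\cite{K,FKS}. Its main step adapts the reversal of active constraints from reverse convex programming~\cite{Ue,HJ}. Section~\ref{sec:few} uses standard arguments for Markov decision processes and for matrices with independently chosen rows~\cite{P,BlN}. The relevance of M-matrices to reach control is known from~\cite{B,BG}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:selection} solves an auxiliary problem on families of polytopes, from which section~\ref{sec:robust} derives the synthesis algorithms. Section~\ref{sec:hard} contains the hardness results. We return to nonlinear systems in section~\ref{sec:nonlinear} and work out an example in section~\ref{sec:example}.

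\section{Problem Formulation}
\label{sec:problem}

We study the system
$$
\dot{\bf x}(t)=A{\bf x}(t)+B{\bf u}(t)+a+{\bf w}(t),\qquad {\bf u}(t)\in U,\quad {\bf w}(t)\in W,
$$
where $U\subseteq\R^m$ and $W\subseteq\R^n$ are nonempty polytopes and ${\bf w}$ is continuous. Let $S\subseteq \R^n$ be a full-dimensional simplex with vertices $v_0,\dots,v_n$. Let $F_j$ be the facet not containing $v_j$, and $m_j$ an outward normal to it. A feedback $h$ {\it blocks} $F_j$ if $m_j\cdot(Ax+Bh(x)+a+w)\le 0$ for all $x\in F_j$ and $w\in W$. The following is~\cite[Problem 4.5]{GM}.

\begin{problem}
\label{prob:exit}
Let $\cJ\subseteq\{0,\dots,n\}$ be a nonempty set, indexing the exit facets. Find an affine feedback $h$ with $h(S)\subseteq U$ that blocks $F_j$ for all $j\notin\cJ$ and under which every trajectory leaves $S$ in finite time, or determine that there is none.
\end{problem}

An affine feedback is determined by the values $u_i=h(v_i)$, which can be chosen freely. Define
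\begin{align*}
U_i&=\Big\{u\in U\;\Big|\; m_j\cdot(Av_i+Bu+a)+\max_{w\in W}m_j\cdot w\le 0\ \text{ for all } j\notin \cJ\cup\{i\}\Big\},\\
Y_i&=Av_i+a+BU_i .
\end{align*}

\begin{proposition}[{\cite[Proposition 4.6]{GM}}]
\label{pro:known}
The affine feedback $h$ solves Problem~\ref{prob:exit} if and only if $u_i\in U_i$ for all $i$ and, for some $\xi\in\R^n$, the velocities $y_i=Av_i+Bu_i+a$ satisfy $\xi\cdot y_i+\min_{w\in W}\xi\cdot w>0$ for all $i$.
\end{proposition}

The last condition says that $\conv\{y_0,\dots,y_n\}$ does not meet $-W$, that is, no constant disturbance creates an equilibrium in $S$. Emptiness of $U_i$ is tested by linear programming, so we assume from now on that all $U_i$ are nonempty. Then a solution exists if and only if some $\xi$ satisfies
\begin{equation}
\label{eq:main}
\max_{y\in Y_i}\xi\cdot y+\min_{w\in W}\xi\cdot w>0,\qquad i=0,\dots,n.
\end{equation}
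In particular, the $u_i$ can be taken to be vertices of the $U_i$. Given such vertices, the condition $\conv\{y_i\}\cap(-W)=\emptyset$ is checked by one linear program. Hence the decision problem is in NP.

\begin{definition}
Let $(Z_i)$ be a finite family of nonempty polytopes, and write $Z_I=\bigcup_{i\in I}Z_i$. The {\it deficiency} of the family is the maximum of $|I|-\dim\spn Z_I$ over all sets of indices $I$. The parameters of Problem~\ref{prob:exit} are $k=|\cJ|$, $q=\dim W$, and the deficiency $\delta$ of $(Y_0,\dots,Y_n)$.
\end{definition}

We always have $\delta\ge1$, and $\delta$ is small under usual assumptions.

\begin{lemma}
\label{lem:deficiency}
Let $\rho=\rank[A\ B]$. Then $\delta\le 1+n-\rho+\rank B$. If every $U_i$ has nonempty interior, then $\delta\le 1+n-\rho$.
\end{lemma}

\begin{proof}
Let $I\ne\emptyset$ and $V=\spn Y_I+\im B$. The space $V$ contains $Av_i+a$ for $i\in I$. Adding the other $n+1-|I|$ vectors $Av_i+a$ gives a space that contains $\im A+\im B$. Hence $|I|-\dim V\le 1+n-\rho$. In general $\dim V\le\dim\spn Y_I+\rank B$, and $V=\spn Y_I$ if the $U_i$ have nonempty interior.
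\end{proof}

By the Hautus test, $\rho=n$ whenever $(A,B)$ is stabilizable.

\subsubsection*{Notations and conventions}
We write $\ri$ for the relative interior, $e_j$ for the standard basis vectors and $\preceq$ for the lexicographic order. Other inequalities between vectors are componentwise. All data are rational, and {\it size} means binary encoding length. Unless stated otherwise, $U$ and $W$ are given by linear inequalities. Other polytopes are given, like the $Y_i$, as affine images of bounded polyhedra described by inequalities.

We use the following facts about linear programming~\cite{Sch}. For such a polytope $Z$, one can optimize a linear function, find a point of $\ri Z$ and compute $\spn Z$ in polynomial time. The vertices of $Z$ have polynomial size. With auxiliary variables, the conditions ``$\max_{z\in Z}\xi\cdot z\le s$'' and ``$\lambda\ge0,\ y\in\lambda Z$'' are linear in $(\xi,s)$ and in $(\lambda,y)$, respectively. Lexicographic linear programs can be solved in polynomial time. Finally, a feasible system of linear inequalities has a solution whose size is polynomial in the dimension and in the largest size of one inequality.

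\section{Separated Selections}
\label{sec:selection}

Let $Z_1,\dots,Z_N$ be nonempty polytopes in $\R^d$, $d\ge 1$, and let $H_i(\xi)=\max_{z\in Z_i}\xi\cdot z$ be their support functions. A selection of points $z_i\in Z_i$ is {\it separated} if some $\xi$ satisfies $\xi\cdot z_i>0$ for all $i$. The family is {\it separable} if it has a separated selection, that is, if some $\xi$ satisfies $H_i(\xi)>0$ for all $i$. The empty family is separable. Each of these inequalities asks $\xi$ to lie outside a convex cone, so the problem is not convex.

\subsection{Reducing vectors}

We call $\xi$ {\it reducing} if, for every $i$, either $H_i(\xi)>0$ or $\xi$ is orthogonal to $Z_i$. We denote by $I(\xi)$ the set of indices of the second kind.

\begin{lemma}
\label{lem:reduce}
Let $\xi$ be reducing. For $i\notin I(\xi)$, choose $z_i\in Z_i$ with $\xi\cdot z_i>0$. These points extend any separated selection of $(Z_i)_{i\in I(\xi)}$ to a separated selection of the whole family. In particular, the family is separable if and only if this subfamily is.
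\end{lemma}

\begin{proof}
If $\xi'$ is positive on the selection of the subfamily, then $\xi'+\tau\xi$ is positive on the extended selection for large $\tau$.
\end{proof}

Choose $c_i\in\ri Z_i$. For $\eta\in(0,1)$, the {\it shrunk family} consists of the polytopes $Z_i'=(1-\eta)Z_i+\eta c_i$, with support functions $H_i'$.

\begin{lemma}
\label{lem:shrink}
If $H_i'(\xi)\ge0$ for all $i$, then $\xi$ is reducing for $(Z_i)$. Moreover, one can compute $\eta$ such that $(Z_i')$ is separable if and only if $(Z_i)$ is. The size of $\eta$ is polynomial in $d$ and in a bound on the size of each $c_i$ and each vertex.
\end{lemma}

\begin{proof}
We have $Z_i'\subseteq\ri Z_i$. A linear function that is nonpositive on $Z_i$ and nonnegative at a point of $\ri Z_i$ vanishes on $Z_i$. This proves the first claim.

If $(Z_i)$ is separable, there are vertices $z_i$ and a vector $\xi$ of polynomial size with $\xi\cdot z_i\ge1$ for all $i$. Hence $|\xi\cdot c_i|\le R$, for a bound $R$ of polynomial size that is known in advance. With $\eta=1/(R+2)$ we get $H_i'(\xi)\ge 1-\eta-\eta R>0$. The converse follows from $Z_i'\subseteq Z_i$.
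\end{proof}

From now on, shrinking is always done with this value of $\eta$.

\subsection{Reversing the inequalities}

It remains to find a nonzero solution of the system $H'_i(\xi)\ge0$. This system is still not convex. The next result shows that one of its solutions is the optimum of a convex problem, obtained by reversing $d-1$ of the inequalities.

\begin{proposition}
\label{pro:reverse}
Let $G_1,\dots,G_N$ be the support functions of polytopes in $\R^d$ containing the points $c_1,\dots,c_N$, respectively. Put $G_i^l(\xi)=c_i\cdot\xi$ for $i<l$ and $G_i^l=G_i$ for $i\ge l$. Assume that the system
\begin{equation}
\label{eq:closed}
G_i(\xi)\ge0,\qquad i=1,\dots,N,
\end{equation}
has a nonzero solution, and that the system $c_i\cdot\xi\ge0$, $i=1,\dots,N$, has none. Then there are an index $l$ and a set $I\subseteq\{1,\dots,N\}\setminus\{l\}$ with $|I|=d-1$ such that the program
\begin{equation}
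\label{eq:lp}
\operatorname{lexmin}\ \big(G_l(\xi),\xi_1,\dots,\xi_d\big)
\quad\text{subject to}\quad c_l\cdot\xi=-1,\quad G_i^l(\xi)\le0\ \ (i\in I)
\end{equation}
has an optimal solution, necessarily unique and nonzero, which satisfies~(\ref{eq:closed}).
\end{proposition}

\begin{proof}
The system $G_i^l(\xi)\ge0$, $i=1,\dots,N$, has a nonzero solution for $l=1$ and none for $l=N+1$. Let $l$ be the largest index for which it has one. By maximality, every nonzero vector of the closed cone $\{\xi\mid G_i^l(\xi)\ge0,\ i\ne l\}$ satisfies $c_l\cdot\xi<0$. Therefore
$$
\Gamma=\{\xi\mid c_l\cdot\xi=-1,\ G_i^l(\xi)\ge0\text{ for } i\ne l\}
$$
is compact, and it contains a point where $G_l\ge0$. Let $\xi^*$ maximize $(G_l(\xi),\xi)$ lexicographically on $\Gamma$. Since $G_i\ge G_i^l$, the vector $\xi^*$ satisfies~(\ref{eq:closed}).

For each $i$, choose $z_i$ such that $z_i\cdot\xi\le G_i^l(\xi)$ for all $\xi$, with equality at $\xi^*$. The set
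$$
\Gamma'=\{\xi\mid c_l\cdot\xi=-1,\ z_i\cdot\xi\ge0\text{ for } i\ne l\}
$$
contains $\xi^*$ and is contained in $\Gamma$, so it is a polytope. Let $\Lambda\xi=(z_l\cdot\xi,\xi)$. For $\xi\in\Gamma'$ we have
$$
\Lambda\xi\preceq(G_l(\xi),\xi)\preceq(G_l(\xi^*),\xi^*)=\Lambda\xi^* .
$$
Thus $\xi^*$ is a vertex of $\Gamma'$, and for all small $\varepsilon>0$ it maximizes $b_\varepsilon\cdot\xi$ on $\Gamma'$, where $b_\varepsilon=z_l+\varepsilon e_1+\dots+\varepsilon^de_d$.

By linear programming duality and Carath\'eodory's theorem in $\R^d/\R c_l$, there is a set $I$ of at most $d-1$ indices different from $l$ such that
$$
z_i\cdot\xi^*=0\ \ (i\in I),\qquad b_\varepsilon\in\R c_l-\cone\{z_i\mid i\in I\}.
$$
At least $d-1$ inequalities are tight at the vertex $\xi^*$, so we may enlarge $I$ until $|I|=d-1$. The same set $I$ occurs along a sequence $\varepsilon\to0$, and we fix this set.

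The vector $\xi^*$ is feasible for~(\ref{eq:lp}), because $G_i^l(\xi^*)=z_i\cdot\xi^*=0$ for $i\in I$. Let $\xi$ be any feasible vector and put $v=\xi-\xi^*$. Then $c_l\cdot v=0$, and $z_i\cdot v\le G_i^l(\xi)\le 0$ for $i\in I$. Hence $b_\varepsilon\cdot v\ge0$ along the sequence, which gives $0\preceq\Lambda v$. We conclude that
$$
(G_l(\xi^*),\xi^*)=\Lambda\xi^*\preceq\Lambda\xi\preceq(G_l(\xi),\xi).
$$
So $\xi^*$ is the optimal solution of~(\ref{eq:lp}).
\end{proof}

We can thus find a nonzero solution of~(\ref{eq:closed}), or prove that there is none. We first look for $\xi\ne0$ with all $c_i\cdot\xi\ge0$, which takes $2d$ linear programs. If this fails, then $N>d$. We then solve the $N\binom{N-1}{d-1}$ lexicographic linear programs~(\ref{eq:lp}) and test each optimal solution.

\begin{algorithm}
\label{algo:select}
Let $I:=\{1,\dots,N\}$. While $I\ne\emptyset$:
\begin{itemize}
\item Choose a basis of $\spn Z_I$, view $(Z_i)_{i\in I}$ as a family in $\R^{d'}$ with $d'=\dim\spn Z_I$, and shrink it.
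\item Look for a nonzero $\xi\in\R^{d'}$ with $H_i'(\xi)\ge0$ for all $i\in I$. If there is none, in particular if $d'=0$, return ``not separable''.
\item For $i\in I\setminus I(\xi)$, choose $z_i\in Z_i$ with $\xi\cdot z_i>0$. Let $I:=I(\xi)$.
\end{itemize}
Return $(z_1,\dots,z_N)$.
\end{algorithm}

\begin{theorem}
\label{th:select}
For a family of $N$ polytopes in $\R^d$ with deficiency $\delta$, Algorithm~\ref{algo:select} returns a separated selection whenever there is one, and ``not separable'' otherwise. Its running time is at most $N^{\min(d-1,\delta)}$ times a polynomial in the size of the family.
\end{theorem}

\begin{proof}
If an iteration finds no vector, then the current subfamily is not separable by Lemma~\ref{lem:shrink}, and neither is the whole family. If it finds $\xi$, then $\xi$ is reducing. Also $I(\xi)\ne I$, because $\xi\neq 0$ and $Z_I$ spans $\R^{d'}$. So there are at most $N$ iterations, and a returned selection is separated by Lemma~\ref{lem:reduce}.

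Each iteration starts from a subfamily of the original data, so sizes do not accumulate. Since $d'\le d$ and $|I|-d'\le\delta$, we have
$$
\binom{|I|-1}{d'-1}=\binom{|I|-1}{|I|-d'}\le N^{\min(d-1,\delta)}.\qedhere
$$
\end{proof}

\section{Robust Controller Synthesis}
\label{sec:robust}

We now solve Problem~\ref{prob:exit}. It is enough to find suitable velocities $y_i\in Y_i$, since the inputs $u_i$ are then recovered by linear programming.

\subsection{Arbitrary sets of exit facets}

When $W=\{0\}$, the solutions correspond to the separated selections of $(Y_0,\dots,Y_n)$, and Theorem~\ref{th:select} applies directly. A disturbance of small dimension adds only a few members to this family.

\begin{theorem}
\label{th:many}
An instance of Problem~\ref{prob:exit} of size $\ell$ can be solved in time $\ell^{O(q+\delta)}$, for any set of exit facets.
\end{theorem}

\begin{proof}
Consider the sets $T$ of $q$ inequalities of $W$ whose linear parts are independent on the direction space of the affine hull of $W$. There are at most $\ell^q$ of them. Inside the affine hull, $T$ defines a set $w_T+\cone\{g_{T,1},\dots,g_{T,q}\}$ containing $W$, with linearly independent vectors $g_{T,j}$. We associate with $T$ the family
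\begin{equation}
\label{eq:familyT}
Y_0+w_T,\ \dots,\ Y_n+w_T,\ \{g_{T,1}\},\ \dots,\ \{g_{T,q}\}.
\end{equation}
If $\xi$ is positive on a selection of this family, then $\min_{w\in W}\xi\cdot w\ge\xi\cdot w_T$. The selection therefore gives a solution by Proposition~\ref{pro:known}.

Conversely, the solutions of~(\ref{eq:main}) form an open set. If it is nonempty, it contains a vector $\xi$ that is orthogonal to none of the $g_{T,j}$. Let $T$ be an optimal basis of the linear program $\min_{w\in W}\xi\cdot w$. The minimum is then $\xi\cdot w_T$, and the products $\xi\cdot g_{T,j}$ are nonnegative, hence positive. So~(\ref{eq:familyT}) is separable.

Translating by $w_T$ lowers the dimension of a span by at most one. The deficiency of~(\ref{eq:familyT}) is therefore at most $\delta+q+1$, and we apply Theorem~\ref{th:select} for each $T$.
\end{proof}

Without disturbance and with deficiency one, the only obstruction is an equilibrium trapped inside a face. The following criterion is in the spirit of~\cite{KHL}. Let $\mathcal E\subseteq S$ be the set of points that are closed-loop equilibria for some affine feedback with $u_i\in\ri U_i$ for all $i$.

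\begin{proposition}
\label{pro:trapped}
Let $W=\{0\}$ and $\delta=1$. Problem~\ref{prob:exit} has no solution if and only if there is a face $S_I=\conv\{v_i\mid i\in I\}$, possibly $S$ itself, such that $\dim\spn Y_I=|I|-1$ and $\mathcal E$ meets $S_I$ but not its relative boundary.
\end{proposition}

\begin{proof}
For given $I$, let $D=\prod_{i\in I}\ri Y_i$, and view $y\in D$ as a matrix with columns $y_i$. Note that $\ri Y_i$ is the image of $\ri U_i$.

Suppose that $S_I$ has the stated properties. The set $D_0$ of those $y\in D$ with $0\in\conv\{y_i\}$ is nonempty and closed in $D$. If $y\in D_0$, its kernel contains a positive vector. The kernel is a line, since otherwise we could move the equilibrium to the relative boundary of $S_I$. So $y$ has the largest possible rank $|I|-1$, and the kernels of nearby elements of $D$ also contain positive vectors. Thus $D_0$ is open, and $D_0=D$ by connectedness. Passing to the closure, every choice of $u_i\in U_i$ gives an equilibrium in $S_I$.

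Conversely, let $(Y_i)_{i\in I}$ be a minimal nonseparable subfamily and let $y\in D$. A nonzero $\xi\in\spn Y_I$ with all $\xi\cdot y_i\ge0$ would be reducing, which contradicts minimality by Lemma~\ref{lem:reduce}. So the $y_i$ generate $\spn Y_I$ as a cone. The kernel of $y$ then contains a positive vector, and its dimension is $|I|-\dim\spn Y_I\le1$. Hence $\dim\spn Y_I=|I|-1$, and each $y\in D$ gives exactly one equilibrium in $S_I$, which lies in $\ri S_I$.
\end{proof}

\subsection{Few exit facets}
\label{sec:few}

We now drop all assumptions on $q$ and $\delta$. The blocking conditions impose a sign pattern, which will allow us to eliminate one variable for each blocked facet.

Renumber the vertices so that $0\in\cJ$, and choose coordinates with $v_0=0$ and $v_i=e_i$. Let $\cB=\{1,\dots,n\}\setminus\cJ$. After moving a constant vector from $W$ to $a$, we have $\min_{w\in W}w_j=0$ for $j\in\cB$. Since we can take $m_j=-e_j$, the $j$-th coordinate is nonnegative on $Y_i$ for $j\in\cB\setminus\{i\}$.

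Consider the family in $\R^{n+1}$ formed by the polytopes $Z_i=Y_i\times\{1\}$ and by the singletons $\{(w,-1)\}$, where $w$ is a vertex of $W$. A vector $(\xi,s)$ is positive on a selection if and only if $\xi\cdot y_i+s>0$ for all $i$ and $s<\min_{w\in W}\xi\cdot w$. So the separated selections correspond exactly to the solutions of Problem~\ref{prob:exit}. The family has the following property.
\begin{itemize}
\item[(P)] For $j\in\cB$, the $j$-th coordinate is nonnegative on every member other than $Z_j$.
\end{itemize}
We split points as $z=(z^\cB,z^*)\in\R^\cB\times\R^k$, and linear functions as $(x,\theta)\in\R^\cB\times\R^k$. There may be exponentially many singletons, so we do not list them.

We use a classical consequence of the Perron--Frobenius theorem~\cite[Chapter 6]{BP}. Let $M$ be a square matrix with nonnegative off-diagonal entries. Then either $Mx\ge0$ for some nonzero $x\ge0$, or $M$ is invertible and $-M^{-1}\ge0$. The second case holds whenever $Mp<0$ for some $p\ge0$.

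\begin{lemma}
\label{lem:stable}
By deleting members, deleting coordinates of $\cB$ and shrinking, one obtains in polynomial time a family satisfying {\rm(P)} and the following, where $\cB$ now denotes what remains of this set of coordinates.
\begin{enumerate}
\item It is separable if and only if the original family is. Its separated selections can be extended to the original family in polynomial time.
\item The remaining singletons from $W$ come from the vertices of a known face $W'$ of $W$, possibly empty.
\item For each $j\in\cB$ the member $Z_j$ is present, and there is $p\ge0$ such that $p\cdot z^\cB<0$ for all $j\in\cB$ and $z\in Z_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
As long as $\cB\ne\emptyset$, we look for a reducing vector $(x,0)$ with $x\ge0$ and $x\ne0$. If $Z_j$ has been deleted for some $j\in\cB$, then $x=e_j$ is suitable by (P). Otherwise we form the shrunk family and test, by linear programming, whether
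\begin{equation}
\label{eq:test}
\sum_{j\in\cB}\lambda_jz_j^\cB\ge0\quad\text{for some } z_j\in Z_j' \text{ and } \lambda\ge0 \text{ with } \sum_{j\in\cB}\lambda_j=1 .
\end{equation}

Suppose that~(\ref{eq:test}) is infeasible. Then the convex hull of the projections of these $Z_j'$ to $\R^\cB$ is disjoint from the nonnegative orthant. Separating the two sets gives the vector $p$ in (3), and we stop with the shrunk family.

Suppose that~(\ref{eq:test}) is feasible. Let $M$ be the matrix with rows $z_j^\cB$. Its off-diagonal entries are nonnegative by (P). If we had $-M^{-1}\ge0$, then $\lambda^\top=(\lambda^\top M)M^{-1}\le0$, which is false. So $Mx\ge0$ for some nonzero $x\ge0$, which we compute by linear programming. The function $(x,0)$ is nonnegative at $z_j\in Z_j'$ for $j\in\cB$, and on all other members by (P). By Lemma~\ref{lem:shrink}, it is reducing for the unshrunk family.

Once $x$ is found, we keep only the unshrunk members orthogonal to $(x,0)$, as Lemma~\ref{lem:reduce} allows. For the singletons, this means passing to the face of $W'$ on which $w_j=0$ whenever $x_j>0$. Adding a multiple of $(x,0)$ to a linear function does not change its values on the remaining members. We may therefore pick $j$ with $x_j>0$ and restrict attention to functions whose $j$-th coefficient vanishes. In other words, we delete the coordinate $j$. Property (P) is preserved.

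There are at most $n$ rounds. Each uses only coordinate projections of the original members, so all sizes remain polynomial. Claim (1) follows from Lemmas~\ref{lem:reduce} and~\ref{lem:shrink}, the deleted coordinates of a selected point being recovered by linear programming.
\end{proof}

We keep the notation $Z_i$, $H_i$ for the family given by Lemma~\ref{lem:stable}. Let $\mathcal O$ index its members other than the $Z_j$, $j\in\cB$, including the singletons. By (P), $H_o(x,\theta)$ is nondecreasing in $x$ for $o\in\mathcal O$.

\begin{lemma}
\label{lem:bellman}
For each $\theta\in\R^k$, there is a unique vector $x(\theta)$ such that $H_j(x(\theta),\theta)=0$ for all $j\in\cB$, and it can be computed by linear programming. The family is separable if and only if some $\theta$ satisfies
\begin{equation}
\label{eq:reduced}
H_o(x(\theta),\theta)>0\quad\text{for all } o\in\mathcal O .
\end{equation}
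In that case, any maximizers of $(x(\theta),\theta)$ on the members form a separated selection.
\end{lemma}

\begin{proof}
For a selection $\pi=(z_j)_{j\in\cB}$, let $M_\pi$ and $N_\pi$ be the matrices with rows $z_j^\cB$ and $z_j^*$. Since $M_\pi p<0$, we have $-M_\pi^{-1}\ge0$. Write $H$ for the vector $(H_j)_{j\in\cB}$. We first show that
\begin{equation}
\label{eq:compare}
H(x,\theta)\ge0\ge H(x',\theta)\quad\Longrightarrow\quad x\le x'.
\end{equation}
Indeed, if $\pi$ consists of maximizers of $(x,\theta)$, then $M_\pi x+N_\pi\theta\ge0\ge M_\pi x'+N_\pi\theta$. Thus $M_\pi(x-x')\ge0$, and we multiply by $-M_\pi^{-1}$. Uniqueness of $x(\theta)$ follows.

For existence, put $x_\pi=-M_\pi^{-1}N_\pi\theta$, so that $H(x_\pi,\theta)\ge0$. Among the selections of vertices, take $\pi$ such that $x_\pi$ has the largest sum of coordinates. Let $\pi'$ consist of vertices maximizing $(x_\pi,\theta)$. Then
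$$
x_{\pi'}-x_\pi=-M_{\pi'}^{-1}H(x_\pi,\theta)\ge0 .
$$
By the choice of $\pi$ this difference vanishes, and so $H(x_\pi,\theta)=0$. By~(\ref{eq:compare}), $x(\theta)$ is the unique minimizer of $\sum_jx_j$ subject to $H(x,\theta)\le0$, which is a linear program.

If all support functions are positive at $(x,\theta)$, then $x\le x(\theta)$ by~(\ref{eq:compare}), and~(\ref{eq:reduced}) follows by monotonicity. Conversely, assume~(\ref{eq:reduced}) and select maximizers of $(x(\theta),\theta)$. For small $\varepsilon>0$, the function $(x(\theta)-\varepsilon p,\theta)$ is positive on all of them.
\end{proof}

\begin{theorem}
\label{th:few}
With one exit facet, Problem~\ref{prob:exit} can be solved in polynomial time. With $k$ exit facets, if $W$ is given by the list of its $r$ vertices, it can be solved in time $(n+1+r)^{k-1}$ times a polynomial in the size of the instance.
\end{theorem}

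\begin{proof}
We apply Lemmas~\ref{lem:stable} and~\ref{lem:bellman}. If $k=1$, then by homogeneity it suffices to test~(\ref{eq:reduced}) for $\theta=1$ and $\theta=-1$. Each test takes one linear program for $x(\theta)$, one for each remaining $Z_i$, and one minimization over $W'$ that treats all the singletons at once.

For general $k$ and $o\in\mathcal O$, define
$$
\widetilde Z_o=\Big\{z^*+\sum_{j\in\cB}\lambda_jz_j^*\ \Big|\ z\in Z_o,\ z_j\in Z_j,\ \lambda\ge0,\ z^\cB+\sum_{j\in\cB}\lambda_jz_j^\cB=0\Big\}\subseteq\R^k .
$$
Taking the scalar product of the last equation with $p$ shows that $\lambda$ is bounded. So $\widetilde Z_o$ is a polytope with a description of polynomial size. For a point $\tilde z$ of this set,
$$
\theta\cdot\tilde z=(x(\theta),\theta)\cdot\Big(z+\sum_{j\in\cB}\lambda_jz_j\Big)\le H_o(x(\theta),\theta).
$$
Equality is attained: take maximizers $z$ and $\pi=(z_j)$, and $\lambda^\top=-(z^\cB)^\top M_\pi^{-1}\ge0$. Thus $\widetilde Z_o$ is nonempty, and~(\ref{eq:reduced}) says that the support functions of the $\widetilde Z_o$ are positive at $\theta$. We apply Theorem~\ref{th:select} to these at most $n+1+r$ polytopes in $\R^k$. If it returns a selection, one linear program gives $\theta$.
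\end{proof}

Let us remark that Theorem~\ref{th:few} also holds when $U$ is an unbounded polyhedron, such as $\R^m$. Each $U_i$ is then generated by points and rays of polynomial size. If a solution exists, there are $\xi$ and $s<\min_{w\in W}\xi\cdot w$ such that each $U_i$ has a generating point $u$ with $\xi\cdot(Av_i+Bu+a)+s>0$, or a generating ray $u$ with $\xi\cdot Bu>0$. These strict inequalities have a solution $(\xi,s)$ of polynomial size, which yields inputs $u_i$ of polynomial size. We may therefore intersect $U$ with a cube whose side has polynomial size and is known in advance.

\section{Hard Instances}
\label{sec:hard}

We now prove that the remaining cases are NP-complete. The polytopes $Y_i$ all come from the same input set, so we first show that they can nevertheless be prescribed independently.

\begin{lemma}
\label{lem:realize}
Let $\hat Y_0,\dots,\hat Y_r$ and $\hat W$ be nonempty polytopes in $\R^r$, with $\hat W$ given by inequalities, and let $0\in\cJ\subseteq\{0,\dots,r\}$. Assume that, for $j\in\{1,\dots,r\}\setminus\cJ$, the $j$-th coordinate is nonnegative on $\hat W$ and on every $\hat Y_i$ with $i\ne j$.

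Then one can construct in polynomial time an instance of Problem~\ref{prob:exit}, with exit set $\cJ$ and $W=\hat W\times\{0\}$, that is solvable if and only if~(\ref{eq:main}) is solvable for $\hat Y_0,\dots,\hat Y_r,\hat W$. If $\hat Y_1,\dots,\hat Y_r$ have a linearly independent selection, this instance has $\delta=1$.
\end{lemma}

\begin{proof}
Let $S$ be the standard simplex of $\R^r\times\R^{r+1}$. Its vertices are $v_0=0$, the points $v_i=(e_i,0)$ for $1\le i\le r$, and the points $v_i'=(0,e_i')$ for $0\le i\le r$, where $(e_i')$ is the standard basis of $\R^{r+1}$. Write $\hat Y_i=\{T_iu+t_i\mid C_iu\le d_i\}$. Let
$$
U=\Big\{(u^0,\dots,u^r,\alpha)\ \Big|\ \alpha\ge0,\ \sum_i\alpha_i=1,\ C_iu^i\le\alpha_id_i\Big\},
\qquad
Bu=\Big(\sum_i(T_iu^i+\alpha_it_i),\ \alpha\Big).
$$
Let $\mu\in\R^r$ be such that $\mu+y\ge0$ for all $y$ in all $\hat Y_i$. Define $A$ and $a$ by
$$
Av_i+a=(0,-e_i'),\qquad Av_i'+a=(\mu,e_i'),\qquad 0\le i\le r.
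$$

At $v_i$, blocking the facets opposite to $v_0',\dots,v_r'$ requires $\alpha\ge e_i'$, that is, $\alpha=e_i'$. The other blocking conditions then hold by assumption. So the set of velocities at $v_i$ is $\hat Y_i\times\{0\}$.

At $v_i'$, all velocities have nonnegative coordinates, so every input is admissible. The last $r+1$ coordinates of each such velocity add up to $2$. Hence a solution $\hat\xi$ of~(\ref{eq:main}) for the given polytopes extends to the solution $(\hat\xi,\tau,\dots,\tau)$ for large $\tau$. Conversely, a solution for the new instance restricts to one for the given polytopes.

Finally, choose $\alpha=e_i'$ at each $v_i'$. Together with an independent selection at $v_1,\dots,v_r$, this gives linearly independent velocities at all vertices but one. Hence $\delta=1$.
\end{proof}

\subsection{Many exit facets}

The first reduction is elementary. Related covering problems for cones are studied in~\cite{ET}.

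\begin{proposition}
\label{pro:sat}
Deciding solvability of Problem~\ref{prob:exit} is NP-hard for $W=\{0\}$.
\end{proposition}

\begin{proof}
Take a 3-SAT formula. After repeating clauses or adding unused variables, it has $r$ variables and clauses numbered $0,\dots,r$. Represent the $j$-th variable by $e_j$ and its negation by $-e_j$. Let $\hat Y_i$ be the convex hull of the literals of the $i$-th clause. Then $\max_{y\in\hat Y_i}\xi\cdot y>0$ if and only if the signs of $\xi$ make some literal of this clause true. We apply Lemma~\ref{lem:realize} with $\cJ=\{0,\dots,r\}$ and $\hat W=\{0\}$.
\end{proof}

\subsection{Two exit facets}

With two exit facets, condition~(\ref{eq:reduced}) depends on a single real parameter, up to scaling. We show that a box of disturbances can encode a hard problem along this parameter.

\begin{lemma}
\label{lem:minima}
The following problem is NP-hard. Given polytopes $P_1,\dots,P_{2L}\subseteq\R^2$, described as affine images of bounded polyhedra, put $\varphi_j(t)=\max\{\alpha t+\beta\mid(\alpha,\beta)\in P_j\}$. Decide whether
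$$
\Phi(t)=\sum_{l=1}^L\min\big(\varphi_{2l-1}(t),\varphi_{2l}(t)\big)
$$
is positive for some $t\in(-1,1)$.
\end{lemma}

\begin{proof}
We reduce from {\sc Simultaneous Incongruences}, which is NP-complete~\cite{SM}, \cite[Problem AN2]{GJ}. Given pairs of positive integers $(a_i,b_i)$, it asks for an integer that lies in none of the progressions $a_i+b_i\Z$.

Let $M=\prod_ib_i$. Let $\chi_i:\R\to\R$ agree on $\Z$ with the indicator function of $a_i+b_i\Z$ and be affine between consecutive integers. The answer is yes if and only if $\Psi=\frac12-\sum_i\chi_i$ is positive somewhere in $(0,2M)$. We shall write $\Psi$ on this interval as a sum of minima of convex functions.

The {\it jump} of a continuous piecewise affine function at a point is its right slope minus its left slope. The jumps determine the function up to an affine term. Those of $-\chi_i$ are the sum of three contributions: $+2$ on $a_i+b_i\Z$, and $-1$ on each of $a_i-1+b_i\Z$ and $a_i+1+b_i\Z$.

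{\it Positive jumps.} For rational $a$ and $b>0$, consider the convex function
$$
\Pi_{a,b}(\tau)=\max_{c\in a+b\Z}(2c\tau-c^2)=\tau^2-\dist(\tau,a+b\Z)^2 .
$$
The function $\Pi_{a-b/2,b}/b$ has jump $+2$ on $a+b\Z$ and no other jump.

{\it Negative jumps.} We have
$$
\min\big(\Pi_{a,4b}(\tau),\Pi_{a+2b,4b}(\tau)\big)=\tau^2-\big(2b-\dist(\tau,a+2b\Z)\big)^2 .
$$
Let $D_{a,b}$ be this function divided by $4b$. Its jump at $a+jb$ is $+2$ for even $j$ and $-1$ for odd $j$, and it has no other jump. For integers $b\ge1$ and $a$, replace $a$ by its representative modulo $b$ in $(-b,0]$, and put
$$
E_{a,b}=\sum_{l=0}^{\kappa}3^lD_{a,2^lb},\qquad \kappa=\lceil\log_2(2M)\rceil .
$$
A point $a+jb$ of $(0,2M)$ has $1\le j\le2M$. So $j$ is an odd multiple of $2^\nu$ for some $\nu\le\kappa$, and the jump of $E_{a,b}$ at this point is
$$
2\sum_{l<\nu}3^l-3^\nu=-1 .
$$
It follows that, on $[0,2M]$,
$$
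\Psi=\psi+\sum_i\Big(\frac1{b_i}\Pi_{a_i-b_i/2,b_i}+E_{a_i-1,b_i}+E_{a_i+1,b_i}\Big)
$$
with $\psi$ affine. We compute $\psi$ by evaluating both sides at $0$ and $2M$. We write each single convex term $\varphi$ as $\min(\varphi,\varphi)$ and substitute $\tau=M(1+t)$. This gives a sum of the required form, with polynomially many terms.

{\it Size of the polytopes.} On $[0,2M]$, the maximum defining each $\Pi_{a,b}$ used above can be restricted to the points $c=a'+jb$, $0\le j<K$, for a suitable $a'\in a+b\Z$ and a power of two $K=O(M)$. The pair $(2c,-c^2)$ is an affine function of $(j,j^2)$. So it suffices to give a short description of $Q_K=\conv\{(j,j^2)\mid 0\le j<K\}$.

We use reflections, as in~\cite{BN,KP}. The affine map $\sigma(y)=y+(2K-1-2y_1)(1,2K-1)$ sends $(j,j^2)$ to $(2K-1-j,(2K-1-j)^2)$. We claim that
$$
Q_{2K}=\{y+\lambda(1,2K-1)\mid y\in Q_K,\ 0\le\lambda\le2K-1-2y_1\}.
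$$
Indeed, the right-hand side is convex and is the union of the segments $[y,\sigma(y)]$, $y\in Q_K$. It therefore equals $\conv(Q_K\cup\sigma(Q_K))$. Starting from $Q_1=\{(0,0)\}$, we obtain a description of $Q_K$ with $O(\log K)$ variables and inequalities.
\end{proof}

\begin{theorem}
\label{th:two}
Deciding solvability of Problem~\ref{prob:exit} is NP-hard for $k=2$ and $\delta=1$, even if $W$ is a box, that is, a product of intervals some of which may be points.
\end{theorem}

\begin{proof}
Take an instance of the problem in Lemma~\ref{lem:minima}. Choose $C\ge0$ such that $\beta+C\ge0$ on all $P_j$. Let $\gamma=1/(L(C+1))$, $r=2L+2$ and $\cJ=\{0,1\}$. Define
\begin{gather*}
\hat Y_0=\{e_1\},\qquad \hat Y_1=\{-e_1\},\qquad \hat Y_2=\{-e_2\},\qquad
\hat W=\gamma\sum_{l=1}^L\conv\{e_{2l+1},e_{2l+2}\},\\
\hat Y_{j+2}=\{\alpha e_1+(\beta+C)e_2-e_{j+2}\mid(\alpha,\beta)\in P_j\},\qquad 1\le j\le2L .
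\end{gather*}
The sign conditions of Lemma~\ref{lem:realize} hold. Every selection of $\hat Y_1,\dots,\hat Y_r$ forms an invertible triangular matrix, so the resulting instance has $\delta=1$. The segments defining $\hat W$ have independent directions, so a linear change of coordinates makes $W$ a box.

Let $s=\min_{w\in\hat W}\xi\cdot w=\gamma\sum_l\min(\xi_{2l+1},\xi_{2l+2})$. Then~(\ref{eq:main}) reads
\begin{equation}
\label{eq:gadget}
|\xi_1|<s,\qquad \xi_2<s,\qquad
\xi_{j+2}<s+\max_{(\alpha,\beta)\in P_j}\big(\alpha\xi_1+(\beta+C)\xi_2\big).
\end{equation}
Suppose that $\xi$ is a solution. Then $s>0$, and we scale $\xi$ so that $s=1$. For $t=\xi_1\in(-1,1)$, we get $\xi_{j+2}<\varphi_j(t)+C+1$. Hence $1=s<\gamma\Phi(t)+1$, and $\Phi(t)>0$.

Conversely, let $\Phi(t)>0$ with $|t|<1$, and put $\xi_1=t$. We can choose $\xi_2$ arbitrarily close to $1$, and then $\xi_{j+2}$ arbitrarily close to $\varphi_j(t)+C+1$, so that~(\ref{eq:gadget}) holds with $1$ in place of $s$. Then $s$ is close to $\gamma\Phi(t)+1>1$, so~(\ref{eq:gadget}) holds.
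\end{proof}

We can now state the complete classification.

\begin{theorem}
\label{th:dichotomy}
Fix bounds $\bar k\ge1$, $\bar q\ge0$ and $\bar\delta\ge1$, each an integer or $\infty$. Consider the instances of Problem~\ref{prob:exit} with $k\le\bar k$, $q\le\bar q$ and $\delta\le\bar\delta$, where $U$ and $W$ are given by inequalities. They can be solved in polynomial time if $\bar k=1$, or if $\bar q<\infty$ and $\min(\bar k,\bar\delta)<\infty$. In all other cases, deciding their solvability is NP-complete.
\end{theorem}

\begin{proof}
For bounded $q$, the vertices of $W$ can be listed in polynomial time. The positive cases thus follow from Theorems~\ref{th:many} and~\ref{th:few}. In the other cases, either $\bar k\ge2$ and $\bar q=\infty$, or $\bar k=\bar\delta=\infty$. Hardness follows from Theorem~\ref{th:two} and Proposition~\ref{pro:sat}, respectively. Membership in NP was shown in section~\ref{sec:problem}.
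\end{proof}

\section{Nonlinear Control Synthesis}
\label{sec:nonlinear}

Consider the system $\dot{\bf x}=f({\bf x})+g({\bf x}){\bf u}$ with ${\bf u}\in U$. A hybridization consists of a triangulation $\{S_p\mid p\in P\}$ of the state domain and of data $(A_p,B_p,a_p,W_p)$ such that
$$
f(x)+g(x)u-A_px-B_pu-a_p\in W_p\quad\text{for all } x\in S_p,\ u\in U.
$$
If only $q$ components of $f(x)+g(x)u$ fail to be affine in $(x,u)$, one can take for $W_p$ a box of dimension at most $q$. For the pendulum treated in~\cite{GM}, $q=1$.

Algorithm~5.4 of~\cite{GM} starts from an invariance controller for the target, which is sought by linear programming. It then enlarges the set of controlled simplices step by step. A simplex is added when Problem~\ref{prob:exit} is solvable on it, the exit facets being those it shares with simplices already controlled. If the final set covers the initial states, the resulting hybrid controller brings the nonlinear system to the target and keeps it there~\cite[Theorem 5.5]{GM}.

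We call {\it strict variant} the same algorithm in which a local problem is rejected whenever some $U_i$ has empty interior. A rejected problem has no solution that survives all small perturbations of its coefficients, since such a solution has each $u_i$ in the interior of $U_i$.

\begin{theorem}
\label{th:nonlinear}
Fix an integer $c$. Consider rational hybridizations in which each $W_p$ is a polytope of dimension at most $c$ and $\rank[A_p\ B_p]\ge n-c$. The strict variant can be executed in time polynomial in the size of the data, with $n$ and $m$ part of the input. If moreover $m\le c$, the same holds for the original algorithm.
\end{theorem}

\begin{proof}
Both algorithms solve $O(|P|^2)$ instances of Problem~\ref{prob:exit}, and their other operations take polynomial time. By Lemma~\ref{lem:deficiency}, the instances not rejected by the strict variant have $\delta\le c+1$. If $m\le c$, all instances have $\delta\le2c+1$. We conclude with Theorem~\ref{th:many}.
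\end{proof}

Let us remark that the hard instances of Theorem~\ref{th:two} do arise from hybridization. The construction of~\cite[Section 3]{GM} interpolates $f$ at the vertices and takes for $W_p$ the smallest box containing the error. After a change of $a$, the box of Theorem~\ref{th:two} has the form $\prod_j[0,\mu_j]$. Let $\lambda_0,\lambda_1$ be two barycentric coordinates of $S$. The construction then returns exactly this instance for $g=B$ and the quadratic field $f(x)=Ax+a+4\lambda_0(x)\lambda_1(x)\mu$.

\section{Example}
\label{sec:example}

We illustrate the structure behind Theorem~\ref{th:few} on a system that can be solved by hand in every dimension $n\ge3$. It is a cascade of compartments with constant inflow $\varepsilon\in(0,1)$. The input ${\bf u}_j\in[0,1]$ diverts the outflow of compartment $j$ to the first compartment, with yield $\gamma_j\in[0,1]$:
$$
\left\{
\begin{array}{ll}
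\dot{\bf x}_1=\varepsilon-{\bf x}_1+\sum_{j=1}^{n-1}\gamma_j{\bf u}_j+{\bf x}_1{\bf x}_n,&\\[2pt]
\dot{\bf x}_j={\bf x}_{j-1}-{\bf u}_{j-1}-{\bf x}_j+{\bf x}_{j-1}{\bf x}_j,& 2\le j\le n.
\end{array}
\right.
$$
Let $S$ be the standard simplex and $\cJ=\{0\}$. The goal is thus to make the total content exceed $1$ while all contents remain nonnegative. The quadratic terms vanish at the vertices, so the hybridization of~\cite{GM} replaces them by a disturbance in $W=[0,1/4]^n$.

In this section, $u_j$ denotes the $j$-th component of the input. We put $u_0=u_n=0$, $\gamma_0=\gamma_n=0$ and $\xi_{n+1}=0$. The blocking conditions force $u=0$ at $v_0$. At $v_i$, they leave only $u_{i-1}$ and $u_i$ free. The enumeration of~\cite{GM} therefore has $4^{n-1}$ cases. With $s=\min_{w\in W}\xi\cdot w\le0$, condition~(\ref{eq:main}) reads $\varepsilon\xi_1+s>0$ and, for $1\le i\le n$,
\begin{equation}
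\label{eq:example}
\max_{u_{i-1},u_i}\Big(\varepsilon\xi_1-\xi_i+(1-u_i)\xi_{i+1}+u_i\gamma_i\xi_1+u_{i-1}(\gamma_{i-1}\xi_1-\xi_i)\Big)+s>0 .
\end{equation}
These inequalities have the form met in optimal stopping. We claim that they are solvable if and only if $j\varepsilon+\gamma_j>1$ for some $j\in\{1,\dots,n\}$.

Let $j$ be the smallest such index. Take $\xi_i=1-(i-1)\varepsilon'$ for $i\le j$, with $\varepsilon'$ slightly smaller than $\varepsilon$, and $\xi_i=0$ for $i>j$. Then $\xi\ge0$, so $s=0$. All the inequalities hold for the feedback ${\bf u}_j={\bf x}_j$ with the other inputs zero, or for the zero feedback if $j=n$.

Suppose now that there is no such index and that $\xi$ is a solution. Then $\xi_1>0$, and we scale $\xi$ so that $\xi_1=1$. Assume that $\xi_i\ge1-(i-1)\varepsilon$, which is true for $i=1$. Then $\gamma_{i-1}-\xi_i\le0$, and~(\ref{eq:example}) gives $(1-u_i)\xi_{i+1}+u_i\gamma_i>1-i\varepsilon\ge\gamma_i$ for some $u_i\in[0,1]$. Hence $\xi_{i+1}>1-i\varepsilon$. For $i=n$ we obtain $n\varepsilon>1$, a contradiction.

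The linear conditions of~\cite{HS} fail here for all values of the parameters, since no admissible velocity at $v_n$ points outward across $F_0$.

\section{Conclusion}

We have shown that robust affine control to one facet of a simplex can be solved exactly in polynomial time, although its conditions are bilinear. For several exit facets, we have found the boundary between polynomial time and NP-completeness in terms of the number of exit facets, the dimension of the disturbance and the deficiency.

These results remove the exponential cost of the local step in the tractable cases. They do not reduce the number of simplices, so they should matter most for coarse or partial triangulations in high dimension. Our bounds are for exact arithmetic, and we have not studied numerical behavior. Two questions seem natural. The first is whether $q$ and $\delta$ can be removed from the exponent in Theorem~\ref{th:many}, at the price of a factor depending only on them. The second is whether the problem with two exit facets becomes tractable when a small relative loss in the size of the disturbance is accepted, since our reduction uses numbers with many digits.

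\begin{thebibliography}{99}

\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, {\it Math. Oper. Res.} 26 (2001), 193--205.

\bibitem{BP} A. Berman and R. J. Plemmons, {\it Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.

\bibitem{BlN} V. D. Blondel and Yu. Nesterov, Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices, {\it SIAM J. Matrix Anal. Appl.} 31 (2009), 865--876.

\bibitem{B} M. E. Broucke, Reach control on simplices by continuous state feedback, {\it SIAM J. Control Optim.} 48 (2010), 3482--3500.

\bibitem{BG} M. E. Broucke and M. Ganness, Reach control on simplices by piecewise affine feedback, arXiv:1212.6450.

\bibitem{ET} K. Elbassioni and H. R. Tiwary, On a cone covering problem, {\it Comput. Geom.} 44 (2011).

\bibitem{FKS} H. Fleischner, O. Kullmann and S. Szeider, Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference, {\it Theoret. Comput. Sci.} 289 (2002), 503--516.

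\bibitem{GJ} M. R. Garey and D. S. Johnson, {\it Computers and Intractability}, Freeman, 1979.

\bibitem{GM} A. Girard and S. Martin, Synthesis for constrained nonlinear systems using hybridization and robust controllers on simplices, arXiv:1103.2612.

\bibitem{HCS} L. C. G. J. M. Habets, P. J. Collins and J. H. van Schuppen, Reachability and control synthesis for piecewise-affine hybrid systems on simplices, {\it IEEE Trans. Automat. Control} 51 (2006), 938--948.

\bibitem{HS} L. C. G. J. M. Habets and J. H. van Schuppen, A control problem for affine dynamical systems on a full-dimensional polytope, {\it Automatica} 40 (2004), 21--35.

\bibitem{HJ} R. J. Hillestad and S. E. Jacobsen, Reverse convex programming, {\it Appl. Math. Optim.} 6 (1980), 63--78.

\bibitem{KP} V. Kaibel and K. Pashkovich, Constructing extended formulations from reflection relations, in {\it Integer Programming and Combinatorial Optimization}, Springer, 2011.

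\bibitem{KHL} V. Klee, B. Von Hohenbalken and T. Lewis, On the recognition of S-systems, {\it Linear Algebra Appl.} 192 (1993).

\bibitem{KB} M. Kloetzer and C. Belta, A fully automated framework for control of linear systems from temporal logic specifications, {\it IEEE Trans. Automat. Control} 53 (2008), 287--297.

\bibitem{K} O. Kullmann, Investigations on autark assignments, {\it Discrete Appl. Math.} 107 (2000), 99--137.

\bibitem{MOB} M. Moarref, M. Ornik and M. E. Broucke, An obstruction to solvability of the reach control problem using affine feedback, {\it Automatica} 71 (2016).

\bibitem{OB} M. Ornik and M. E. Broucke, Some results on an affine obstruction to reach control, arXiv:1507.02957.

\bibitem{P} M. L. Puterman, {\it Markov Decision Processes}, Wiley, 1994.

\bibitem{RB} B. Roszak and M. E. Broucke, Necessary and sufficient conditions for reachability on a simplex, {\it Automatica} 42 (2006), 1913--1918.

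\bibitem{Sch} A. Schrijver, {\it Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{SB} E. Semsar-Kazerooni and M. E. Broucke, Reach controllability of single input affine systems on a simplex, {\it IEEE Trans. Automat. Control} 59 (2014), 738--744.

\bibitem{SM} L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, in {\it Proc. 5th ACM Symposium on Theory of Computing}, 1973, 1--9.

\bibitem{Ue} U. Ueing, A combinatorial method to compute a global solution of certain non-convex optimization problems, in {\it Numerical Methods for Non-linear Optimization} (F. A. Lootsma, ed.), Academic Press, 1972.

\bibitem{ZO} Z. Zhang and M. Ornik, Risk-aware motion planning and control under unknown dynamics with hybrid observations, arXiv:2609.23792.

\end{thebibliography}

\end{document}
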